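# The Limits of the Noisy Power Method: Streaming PCA of Weakly Spiked Gaussians in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming power method spends a fresh batch of samples on every matrix-vector product. We determine how much of this cost can be avoided by any one-pass algorithm with subquadratic memory. We consider Gaussian samples in $\mathbb R^d$ whose covariance is the identity plus a perturbation of small constant norm and polynomially sublinear rank. One eigenvector is wanted to constant accuracy. The competing eigenvalues lie in a known union of intervals $\Lambda$, whose lengths and distances from the wanted eigenvalue are at least a small negative power of $d$.

**A characterization.** For every such $\Lambda$ and every memory size from $O(d\log d)$ to $d^{2-a}$ bits, with $a>0$ fixed, the sample complexity is $\Theta(dD)$. Here $D$ is the least degree of a polynomial with coefficients at most $2^D$ that separates the wanted eigenvalue from $\Lambda$ by a fixed small power of $d$. A noisy power method with a polynomial filter attains this bound.

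**Consequences.** With an eigengap $\Delta$ in this range, the top eigenvector takes $\Theta(d\log d/\sqrt\Delta)$ samples, although batch PCA needs only $O(d)$. An interior eigenvector takes $\Theta(d\log d/\Delta)$ samples.

## 1 Introduction

Hardt and Price [HP14] showed that the power method tolerates a substantial error in each matrix-vector product. One of their applications is streaming PCA in space proportional to the output. Following [MCJ13], they split the stream into batches and use each batch for one product. The sample complexity is then the batch size times the number of iterations.

An algorithm that stores its samples can reuse one batch in every iteration. An algorithm that cannot store them still has many options, since it may keep sketches, subsets of coordinates, or arbitrary nonlinear summaries. We show that, on the instances defined below, these options save at most a constant factor over replacing the monomial $x^L$ of the power method by the best polynomial.

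Fix a sufficiently small absolute constant $\mu>0$ and a sufficiently large absolute constant $R\ge20$. Put $C_0=28(R+2)$. The parameter $\omega$ is large, and is typically a small power of $d$.

**Definition 1.1.** A nonempty set $\Lambda\subset[0,2]$ is *admissible* if it is a finite union of closed intervals, each of length at least $\omega^{-1/3}$ and at distance at least $\omega^{-1/3}$ from $1$. The class $\mathcal C_\omega(\Lambda)$ consists of the matrices $\Sigma=I+\mu A$ such that:

- $A\succeq0$ has rank at most $d/\omega^R$;
- $A$ has one simple eigenvalue within $\omega^{-6}$ of $1$, with unit eigenvector $u$;
- all other nonzero eigenvalues of $A$ lie in $\Lambda$.

**Definition 1.2.** The *filter cost* $D_\omega(\Lambda)$ is the least integer $D$ for which some real polynomial $P$, of degree at most $D$ and with coefficients at most $2^D$ in absolute value, satisfies $|P|\le1$ on $\Lambda$ and $|P(1)|\ge\omega$.

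An *$s$-bit algorithm* reads independent samples from $N(0,\Sigma)$ once and keeps one of $2^s$ states between samples. Its updates and output are arbitrary measurable functions. They may depend on $\Lambda$, on the time, and on free random bits.

**Theorem 1.3 (Lower bound).** *Let $\omega$ exceed an absolute constant, let $d\ge\omega^{C_0}$, and let $\Lambda$ be admissible. Suppose an algorithm uses $s\le d^2/\omega^{C_0}$ bits and*
$$n\le d\,D_\omega(\Lambda)/4$$
*samples, and outputs a subspace of dimension at most $d/\omega^4$. Then for some $\Sigma\in\mathcal C_\omega(\Lambda)$, with probability $1-e^{-\Omega(\sqrt d)}$, the projection of $u$ onto the output has norm at most $1/\omega$.*

The matching algorithm repeats the block in Figure 1 a constant number of times.

> **Input:** a vector $x$, and coefficients $a_k,b_k,c_k$ from Lemma 3.1.
>
> Each product $\hat Ay=(\hat\Sigma y-y)/\mu$ uses the empirical covariance $\hat\Sigma$ of a fresh batch. To *clean* $y$ means to replace it by $\hat A(2y-\hat Ay)$.
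>
> 1. Set $y\leftarrow x$, $y'\leftarrow0$, $z\leftarrow c_0x$.
> 2. For $k=0,\dots,m-1$:
>    - Set $(y,y')\leftarrow\big((\hat Ay-a_ky-b_{k-1}y')/b_k,\ y\big)$, then $z\leftarrow z+c_{k+1}y$.
>    - Clean each of $y,y',z$ exactly $\lceil C\log(2/b_k)\rceil$ times.
> 3. Clean $z$ another $\lceil C\log\omega\rceil$ times.
>
> **Output:** $z$.

*Figure 1: One block of the filtered power method.*

**Theorem 1.4 (Upper bound).** *Fix $a,\varepsilon\in(0,1)$, put $\omega=d^{a/C_0}$, and let $d$ be large. For every admissible $\Lambda$, an algorithm with $O_a(d\log d)$ bits and $O_a(dD_\omega(\Lambda)/\varepsilon^2)$ samples outputs $\hat u$ with $\sin\angle(\hat u,u)\le\varepsilon$ with probability $9/10$, for every $\Sigma\in\mathcal C_\omega(\Lambda)$.*

For fixed $a$ and $\varepsilon$, the sample complexity is therefore $\Theta(dD_\omega(\Lambda))$ at every memory size from $O_a(d\log d)$ to $d^{2-a}$.

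### 1.1 Application to eigengaps

**Corollary 1.5.** *In this setting, let $\omega^{-1/3}\le\Delta\le1/4$ and $2\Delta\le\beta\le1$. Throughout this memory range the sample complexity is as follows.*

| Competing eigenvalues $\Lambda$ | Samples |
|---|---|
| $[0,1-\Delta]$ | $\Theta(d\log d/\sqrt\Delta)$ |
| $[1-\beta,1-\Delta]$ | $\Theta\big(d\log d\,\sqrt{\beta/\Delta}\,\log(2/\beta)\big)$ |
| $[0,1-\Delta]\cup[1+\Delta,2]$ | $\Theta(d\log d/\Delta)$ |

For the first row, the analysis of [HP14] gives $\tilde O(d/\Delta^3)$ and the general bound for Oja's algorithm [JJKNS16] gives $\tilde O(d/\Delta^2)$. The second row shows that degree alone does not determine the answer: the factor $\log(2/\beta)$ comes from the size of the coefficients.

In the first two rows, the entire factor beyond $d$ is due to the memory bound.

**Proposition 1.6.** *In the setting of Theorem 1.4, suppose $\Lambda\subset[0,1)$. Then the top eigenvector of the empirical covariance of $O(d/\varepsilon^2)$ samples has error at most $\varepsilon$ with probability $9/10$.*

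### 1.2 Related Work

**Streaming PCA.** Oja's algorithm is nearly optimal in the worst case over distributions with a given gap and variance [JJKNS16, AL17, GKTY26]. The lower bounds behind this statement are statistical and apply to batch PCA as well. Dey [Dey26] proves a $d\log d$ threshold for Oja's algorithm itself with one spike. The noisy power method has been improved by oversampling [BDWY16] and by momentum [XHDMR18, AEM26].

**Matrix-vector lower bounds.** Simchowitz, El Alaoui and Recht [SER18] prove that $\Omega(\log d/\sqrt\Delta)$ products are necessary. Chewi et al. [CDLLN23] and Bakshi and Narayanan [BN23] reduce adaptive product queries to block Krylov methods. These are the closest precedents, and the idea of placing eigenvalues of high multiplicity at interpolation nodes comes from the latter two. They do not cover algorithms that compute arbitrary functions of the samples.

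**Memory lower bounds.** Following Raz [Raz16], memory-sample tradeoffs have been proved for regression [SSV19], tensor PCA [DH24], sparse PCA [GHPS26] and non-Gaussian component analysis [PGVSV26]. Space lower bounds for PCA are known for worst-case rows in adversarial or random order [PX24, KW24].

**Techniques.** Lemma 2.3 is a Gaussian version of the density-restoring partition of Göös, Pitassi and Watson [GPW17]. The tangent-plane argument in Lemma 2.1 follows Talagrand's treatment of lower tails of free energies [Tal03]. Lemma 3.1 is in the spirit of Greenbaum's analysis of the Lanczos recurrence [Gre89]. The treatment of the random start in Section 3.3 follows [JJKNS16].

### 1.3 Open Questions

Our exponent $1/C_0$ is small, and the rank of our hard instances is much larger than $s/d$. Hardt and Price asked whether $p$ columns let the power method use the gap $\sigma_1-\sigma_{p+1}$. A converse for all algorithms would say that this gap cannot be used with much less than $pd$ bits.

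**Conjecture 1.7.** For $s\ge d$, Theorem 1.3 holds up to constants, with constant failure probability, on instances of rank $(s/d)(\omega\log d)^{O(1)}$.

Our proof also needs $\mu$ to be small. We do not treat strong spikes.

## 2 The lower bound

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $g_W=P_Wg$ for the projection onto $W$, and $\gamma$ for standard Gaussian measure. The letters $C,c$ denote positive absolute constants. Appendix A lists the standard inequalities used.

Let $D=D_\omega(\Lambda)$. We have $(D+1)2^D\ge\omega$. The polynomial $\omega(x(2-x))^k$ with $k=\lceil\omega^{2/3}\log\omega\rceil$ shows that $D\le\omega$. Set
$$T=\lfloor(D-1)/3\rfloor,\qquad q=2T,\qquad\rho=\omega^{-R-2},\qquad p=\lfloor\rho d\rfloor,\qquad\kappa=\rho^{14}d .$$
Then $n\le Td$, $s\le\kappa^2$ and $\kappa\ge\sqrt d$. We often use that $T^4\rho$ is smaller than any given constant.

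**The nodes.** Take $q$ Fekete points of $\Lambda$. Move each by at most $\omega^{-6}$ so that it lies at distance at least $\omega^{-6}$ from the complement of $\Lambda$. Call the results $x_1,\dots,x_q$. By Fact A.3, the move changes the value of a polynomial $P$ of degree less than $q$ by at most $\sup_\Lambda|P|/(2q)$. Hence
$$\sup_\Lambda|P|\le2q\max_j|P(x_j)|\qquad(\deg P<q).\tag{1}$$

**The instance.** Fix the algorithm's random bits and split the stream into $T$ batches of $d$ rows. For $0\le\lambda\le2\mu$, let $\Pr_\lambda$ be the law under which batch $t$ is
$$Z_t+\sum_{j=1}^q\sqrt{\mu x_j/d}\;B_{t,j}G_j^\top,\qquad Z_t=N_t+\sqrt{\lambda/d}\;a_tg^\top .$$
Here $N_t\in\mathbb R^{d\times d}$, $B_{t,j},G_j\in\mathbb R^{d\times p}$ and $a_t,g\in\mathbb R^d$ are independent standard Gaussians. We call the collection of all $B_{t,j}$ and $G_j$ the *background*. Given the background and the earlier states, the state after batch $t$ is a function of $Z_t$.

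The hard distribution is $\Pr_\mu$. Given $g$ and the $G_j$, its rows are independent with covariance $I+\mu A$, where
$$A=gg^\top/d+\sum_jx_jG_jG_j^\top/d.$$
With probability $1-e^{-c\sqrt d}$, the matrix $[g,G_1,\dots,G_q]/\sqrt d$ is within $2\omega^{-10}$ of one with orthonormal columns. The Weyl and Davis–Kahan inequalities then give, for a suitable sign of $u$,
$$I+\mu A\in\mathcal C_\omega(\Lambda),\qquad|u-g/\sqrt d|\le\omega^{-2}.\tag{2}$$

**Outline.** After a little extra information is revealed, the posterior of $g$ is approximately Gaussian, with a precision matrix $Q(\lambda)$. A small correction makes $Q(\lambda)^{-1}$ analytic in $\lambda$ and bounded by $5^T$, so it is close to a polynomial of low degree.

At $\lambda=\mu x_j$, the vector $g$ is one of $p+1$ interchangeable spikes. The algorithm cannot learn much about it, and this bounds $Q(\mu x_j)^{-1}$. The definition of $D$ then carries the bound to $\lambda=\mu$.

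### 2.1 Memory states as quadratic forms

The first three lemmas are proved in Section 2.5. We begin with a single batch.

**Lemma 2.1.** *Let $Z=N+\sqrt{\lambda/d}\,ag^\top$ have size $d_1\times d_2$, where $d_1,d_2\le d$, $\lambda\in[0,2\mu]$, and $N,a,g$ are independent standard Gaussians.*

1. *If $W$ is a subspace of dimension at most $k$ determined by $Z$, and $y\ge8k$, then $\Pr\{|g_W|^2>y\}\le e^{-y/16}+e^{-cd}$.*
2. *For every set $\mathcal A$, $\Pr\{Z\in\mathcal A\}\le3\sqrt{\gamma(\mathcal A)}+e^{-cd}$.*
3. *If the mean of $(a,g)$ is changed to $h$, then*
$$\Pr\{Z\in\mathcal A\}\ge\gamma(\mathcal A)\exp\Big(-|h|^2/2-2-\sqrt{2\log(1/\gamma(\mathcal A))}\Big).$$

A *query* to a matrix $Z$ is a pair of subspaces $(X,Y)$. Its *cost* is $\dim X+\dim Y$ and its *answer* is $(ZP_X,P_YZ)$. We identify the *hidden block* $P_{Y^\perp}ZP_{X^\perp}$ with a smaller matrix. The *slice* of a set $\mathcal A$ at an answer is the set of hidden blocks that complete this answer to an element of $\mathcal A$.

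**Definition 2.2.** A set $\mathcal A$ is *$w$-dense* if $\gamma(\mathcal A)\ge e^{-2w^2}$ and, for every $i$ and every query of cost $i$, almost every slice has measure at most $e^{wi}\gamma(\mathcal A)$.

A $w$-dense set is $w'$-dense for all $w'\ge w$. For $w\ge1$, every set of measure at least $e^{-w}$ is $w$-dense.

**Lemma 2.3.** *Let $Z$ be a standard Gaussian $d\times d$ matrix. Any function of $Z$ with at most $2^s$ values can be refined to a* label, *which consists of the function value together with either a failure symbol or a query of cost at most $2\kappa$ and its answer. Failure has probability at most $e^{-d}$. Given any other label, outside a null set, the hidden block is a standard Gaussian conditioned on a $\kappa$-dense set.*

**Lemma 2.4.** *Let $d^{-1/4}\le\delta\le c$ and $w=\delta^2d$. Let $\mathcal A$ be a $w$-dense set of matrices with both dimensions in $[d/2,d]$. For $\lambda\in[0,2\mu]$ put*
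$$f(a,g)=\log\frac{\gamma(\mathcal A-\sqrt{\lambda/d}\,ag^\top)}{\gamma(\mathcal A)}.$$
*Then $f\le w$ everywhere. If $a\sim N(h_1,I)$ and $g\sim N(h_2,I)$ are independent and $|h_1|^2,|h_2|^2\le\delta d$, then*
$$\mathbb E\,e^{f}\ge e^{-Cw}\qquad\text{and}\qquad\Pr\{f<-Cw\}\le e^{-w}.$$

Call a label *good* if it is not a failure and $\|ZP_X\|,\|P_YZ\|\le4\sqrt d$. Under $\gamma$, a label is good with probability at least $1-2e^{-d}$. For a good label define
$$W=X+Z^\top Y,\qquad H(\lambda)=\frac{\lambda}{1+\lambda}\,\frac{Z^\top P_YZ}{d}+\lambda P_X\Big(\frac{Z^\top P_{Y^\perp}Z}{d}-I\Big)P_X .$$
For other labels put $W=0$ and $H=0$.

The label determines $W$ and $H$. We have $\dim W\le2\kappa$ and $H=P_WHP_W$. Since $\mu$ is small, $H$ is analytic with $\|H\|\le1/10$ on the complex disc $|\lambda|\le8\mu$.

Let $r(g)$ be the likelihood ratio of the label under $Z=N+\sqrt{\lambda/d}\,ag^\top$, with $g$ fixed, against $Z=N$. Say that $g$ is *$\delta$-typical* if $|g_W|^2\le\delta d$ and $\big||g|^2-d\big|\le\delta d$.

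**Lemma 2.5.** *Fix a good label, $\lambda\in[0,2\mu]$ and $\rho^7\le\delta\le c$.*

1. *Every $\delta$-typical $g$ satisfies $\log r(g)\le\frac12g^\top Hg+C\delta^2d$.*
2. *Let $|h|^2\le\delta d$ and $g=h+\xi$ with $\xi\sim N(0,I)$. With probability at least $1-1/d$, we have $\log r(g)\ge\frac12g^\top Hg-C\delta^2d$ and $|\xi_W|^2\le C\kappa$.*

*Proof.* Put $\alpha_1=1+\lambda|g|^2/d$ and $\alpha_2=1+\lambda|g_X|^2/d$. Given $a$ and $g$, the answer and the hidden block are independent. Completing the square in $a$ gives
$$r(g)=\ell(g)\,\mathbb E_{a'}e^{f(a',g_{X^\perp})},\qquad a'\sim N\big(\sqrt{\lambda/d}\,P_{Y^\perp}Zg_X/\alpha_2,\ I/\alpha_2\big).$$
Here $a'\in Y^\perp$, the function $f$ is that of the label's dense set, and
$$2\log\ell(g)=\frac\lambda d\Big(\frac{|P_YZg|^2}{\alpha_1}+\frac{|P_{Y^\perp}Zg_X|^2}{\alpha_2}\Big)-\dim Y\,\log\alpha_1-(d-\dim Y)\log\alpha_2 .$$

Let $g$ be $\delta$-typical. Both squared norms are at most $16\delta d^2$. Also $\alpha_1=1+\lambda+O(\delta)$, $\alpha_2=1+O(\delta)$ and $d\log\alpha_2=\lambda|g_X|^2+O(\delta^2d)$. Since $\kappa\le\delta^2d$, we obtain
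$$\log\ell(g)=\tfrac12g^\top Hg+O(\delta^2d).$$
Part 1 follows from $f\le\kappa$.

In part 2, with probability at least $1-1/(2d)$, the vector $g$ is $C\delta$-typical and $|\xi_W|^2\le C\kappa$. Condition on any $g_X$ with $|g_X|^2\le C\delta d$. Rescale $a'$ to unit variance, which only decreases $\lambda$, and apply Lemma 2.4 with $C\delta$ in place of $\delta$. By Markov's inequality, for all but a $2e^{-\kappa}$ fraction of $g_{X^\perp}$, we have $f\ge-C\delta^2d$ with probability at least $1/2$ over $a'$. ∎

### 2.2 Analytic dependence on the spike strength

The next lemma says that a new label barely changes the posterior covariance on a subspace fixed in advance.

**Lemma 2.6.** *Fix $\lambda\in[0,2\mu]$ and a subspace $V$ of dimension at most $2T\kappa$. Put $\Gamma=(I-H(\lambda))^{-1}$. Under $\gamma$, we have $\|P_V(\Gamma-I)P_V\|\le C\rho^4$ with probability at least $1-e^{-\rho^8d/2}$.*

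*Proof.* Let $\delta=\rho^4$ and $w=\delta^2d$. Fix $h\in V$ with $|h|^2=\delta d$. Let $\Pr^h$ be the law with $g\sim N(h,I)$ and $Z=N+\sqrt{\lambda/d}\,ag^\top$. For a large constant $M$, define
$$\mathcal A_\pm=\{Z:\pm h^\top(\Gamma-I)h\ge Mw\}.$$
All labels in these sets are good. We show that $\gamma(\mathcal A_\pm)\le e^{-w}$.

*The set $\mathcal A_+$.* For $g=\Gamma h+\xi$ we have the identity
$$g^\top Hg-|g-h|^2+|\xi|^2=h^\top(\Gamma-I)h+\xi^\top H\xi .$$
Apply Lemma 2.5(2) with center $\Gamma h$ and parameter $2\delta$. It gives $\mathbb E_{g\sim N(h,I)}\,r(g)\ge e^{Mw/2-Cw}$ on $\mathcal A_+$. Thus
$$1\ge{\Pr}^h(\mathcal A_+)\ge\gamma(\mathcal A_+)\,e^{Mw/2-Cw}.$$

*The set $\mathcal A_-$.* Suppose $\gamma(\mathcal A_-)>e^{-w}$. Then $\mathcal A_-$ is $w$-dense, and Lemma 2.4 gives
$${\Pr}^h(\mathcal A_-)\ge\gamma(\mathcal A_-)e^{-Cw}\ge e^{-(C+1)w}.\tag{3}$$
The density of $N(h,I)$ against $N(0,I)$ is at most $e^{2\delta d}$, except with $\Pr^h$-probability $e^{-\delta d}$. By Lemma 2.1(1) and concentration of $|g|^2$, the probability that $g$ is not $M'\delta$-typical is at most
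$$e^{-\delta d}+e^{2\delta d}\big(e^{-M'\delta d/16}+e^{-cd}\big)+4e^{-cM'^2w}.$$
For a large constant $M'$, independent of $M$, this is at most half the right side of (3). Next,
$$\mathbb E_{g\sim N(h,I)}e^{g^\top Hg/2}=(\det\Gamma)^{1/2}e^{h^\top(\Gamma-I)h/2},\qquad\det\Gamma\le e^\kappa .$$
Lemma 2.5(1) therefore gives $\frac12\Pr^h(\mathcal A_-)\le\gamma(\mathcal A_-)e^{-Mw/2+CM'^2w}$. This contradicts (3) when $M$ is large.

To finish, take a union bound over a $1/4$-net of directions in $V$, of size at most $9^{2T\kappa}$. ∎

Now label each $Z_t$ by Lemma 2.3, applied to the state map given the background and the earlier states. This rule does not depend on $\lambda$. Write $W_t,H_t,r_t$ for the resulting objects, and put
$$V_t=W_1+\dots+W_t,\qquad Q_t(\lambda)=I-\sum_{i\le t}H_i(\lambda),\qquad L_t(g)=\prod_{i\le t}r_i(g).$$
Then $L_t$ is the density of $\Pr_\lambda$ against $\Pr_0$ on the background, $g$ and the first $t$ labels. Under $\Pr_0$, the vector $g$ is independent of the background and the labels.

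**Lemma 2.7.** *The labels determine symmetric matrices $\tilde Q_t(\lambda)$, positive definite for real $\lambda\in[0,2\mu]$, whose inverses are analytic with norm at most $5^t$ on $|\lambda|\le8\mu$. For each fixed $\lambda\in[0,2\mu]$,*
$$\Pr_0\big\{\|\tilde Q_t(\lambda)-Q_t(\lambda)\|>CT\rho^4\big\}\le Te^{-\rho^8d/2}.$$

*Proof.* Write $H_t$ in blocks according to $V_{t-1}\oplus V_{t-1}^\perp$. The Schur complement of $I-H_t$ on $V_{t-1}$ is $I+J_t$, where
$$J_t=-H_{11}-H_{12}(I-H_{22})^{-1}H_{21}.$$
Extend $J_t$ by zero. It is analytic and has norm at most $1/9$. Define
$$\tilde Q_t=I-\sum_{i\le t}(H_i+J_i).$$
The Schur complement is the inverse of the compression of $(I-H_t)^{-1}$ to $V_{t-1}$. So Lemma 2.6, applied given the past, yields $\|J_t\|\le C\rho^4$ except with probability $e^{-\rho^8d/2}$. This proves the last claim.

Let $\Gamma=(I-H_t-J_t)^{-1}$. It has norm at most $4/3$, and its compression to $V_{t-1}$ is exactly the identity. The matrices $U=I-\tilde Q_{t-1}$ and $U'=\tilde Q_{t-1}^{-1}-I$ are supported on $V_{t-1}$. Hence $U\Gamma U'=UU'=U'-U$, and so $(\Gamma^{-1}-U)(\Gamma+\Gamma U'\Gamma)=I$. In other words,
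$$\tilde Q_t^{-1}=\Gamma+\Gamma(\tilde Q_{t-1}^{-1}-I)\Gamma .$$
Invertibility, analyticity and the bound $5^t$ follow by induction. For real $\lambda$, positivity follows by continuity from $\tilde Q_t(0)=I$. ∎

### 2.3 Symmetry at the nodes

In this subsection $\lambda=\mu x_j$ for some $j$. The first lemma concerns the algorithm's states only. Unlike the labels, the states treat $g$ and the columns of $G_j$ alike.

**Lemma 2.8.** *Under $\Pr_\lambda$, let $S$ be the posterior density of $g$ against $N(0,I)$, given the background and the states after the first $t$ batches. For $\rho^3d\le K\le d$,*
$$\Pr_\lambda\{\log S(g)>11K\}\le e^{-c\rho K/T^2}.$$

*Proof.* Call batch $i$ minus $N_i$ its *signal*. Let $\Xi_i$ be the conditional mean of $N_i$ given all signals and the first $t$ states. Put
$$\Phi=\sqrt{\lambda/d}\,\sum_{i\le t}\Xi_i^\top[B_{i,j},a_i]\in\mathbb R^{d\times(p+1)},$$
and let $v$ be its last column. Differentiating the Gaussian density shows that $\nabla\log S(g)$ is the conditional mean of $v$ given $g$, the background and the states.

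Multiply $[G_j,g]$ and all the $[B_{i,j},a_i]$ on the right by one orthogonal matrix $O$. This preserves their law and the signals, and it sends $\Phi$ to $\Phi O$. Thus $v$ is distributed as $\Phi e$, where $e$ is an independent uniform unit vector.

Given the signals, the observed sequence of states has probability at least $e^{-Ts-d}$, except with probability $e^{-d}$. In that case Fact A.1 gives $\sum_i\|\Xi_i\|_F^2\le2(Ts+d)$. Jensen's inequality applied to $\exp(\sqrt d\,\|N_i\|)$ gives $\|\Xi_i\|\le4\sqrt d$, except with probability $e^{-d}$. So, except with probability $CTe^{-d}$,
$$\|\Phi\|\le CT\sqrt d,\qquad\|\Phi\|_F^2/p\le CT(Ts+d)/p\le K/4 .$$
By Fact A.2, $\Pr\{|v|^2>K\}\le e^{-c\rho K/T^2}$. Since $\mathbb E|v|^4\le d^C$, the Jensen and Cauchy–Schwarz inequalities give
$$\zeta:=\mathbb E\big(|\nabla\log S|^2-K\big)_+\le e^{-c\rho K/T^2}.$$

Put $\tau(y)=\Pr_\lambda\{\log S\ge y\}$ and $\varphi=\sqrt S\,\min\{1,(\log S-y)_+\}$. The set where $\varphi\ne0$ has Gaussian measure at most $e^{-y}$, so $\operatorname{Ent}(\varphi^2)\ge y\int\varphi^2d\gamma$. On that set, $|\nabla\varphi|\le\frac32\sqrt S\,|\nabla\log S|$. Apply the log-Sobolev inequality and average over the conditioning:
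$$y\,\tau(y+1)\le5K\tau(y)+5\zeta .$$
For $y\ge10K$ this gives $\tau(y+1)\le(\tau(y)+\zeta)/2$. Hence $\tau(11K)\le2^{-\lfloor K\rfloor}+\zeta$. ∎

**Lemma 2.9.** *Let $\mathcal E$ be the event that the first $t$ labels are good and $Q_t(\mu x_j)$ has an eigenvalue below $\rho^2$. Then $\Pr_0(\mathcal E)\le e^{-\rho^4d}$.*

*Proof.* Let $\mathcal F$ be the event that $|g_{W_i}|^2>\rho^2d/T$ for some $i\le t$. We bound $\Pr_\lambda(\mathcal F)$ from both sides.

The space $W_i$ is determined by the background, the first $i-1$ states and $Z_i$. Apply Lemma 2.8 to these states with $K=\rho^2d/(200T)$. On the event $S\le e^{11K}$, the joint law is at most $e^{11K}$ times a law under which $(g,Z_i)$ is independent of the background and these states. Lemma 2.1(1) applies to that law. Summing over $i$ gives
$$\Pr_\lambda(\mathcal F)\le e^{-c\rho^3d/T^3}.$$

On $\mathcal E$, choose $h$ with $|h|^2=\rho^2d$ and $h^\top Q_th<\rho^4d$. Then $\sum_ih^\top H_ih\ge|h|^2/2$, so some $i$ has $|h_{W_i}|^2\ge5|h|^2/T$.

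Let $g=h+\xi$ with $\xi\sim N(0,I)$. With probability at least $1/3$, we have $\langle Q_th,\xi\rangle\le0$ and Lemma 2.5(2) holds for all $t$ labels with $\delta=\rho^2$. For such $g$, the event $\mathcal F$ occurs and
$$L_t(g)\,\frac{dN(0,I)}{dN(h,I)}(g)\ge\exp\Big(-\tfrac12h^\top Q_th-\langle Q_th,\xi\rangle+\tfrac12\xi^\top(I-Q_t)\xi-CT\rho^4d\Big)\ge e^{-C'T\rho^4d}.$$
Therefore $\Pr_\lambda(\mathcal F)\ge\frac13\Pr_0(\mathcal E)\,e^{-C'T\rho^4d}$. Comparing the two bounds proves the lemma. ∎

### 2.4 Proof of Theorem 1.3

**From the nodes to the target.** Let $\mathcal G_t$ be the event that the first $t$ labels are good and $Q_t(\mu)\succeq\rho^3I$. We claim that
$$\Pr_0(\mathcal G_t^c)\le e^{-\rho^9d}.\tag{4}$$
By Lemmas 2.7 and 2.9, the following hold outside an event of this probability:

- the first $t$ labels are good;
- $\tilde Q_t(\mu x_j)\succeq\frac12\rho^2I$ for all $j$;
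- $\|\tilde Q_t(\mu)-Q_t(\mu)\|\le\rho^3$.

Fix a real unit vector $v$. The function $v^\top\tilde Q_t(\mu x)^{-1}v$ is analytic and bounded by $5^T$ on $|x|\le8$. Its Taylor polynomial $P$ of degree $q-1$ has real coefficients bounded by $5^T$. On $[0,2]$ the truncation error is at most $\frac43\,5^T4^{-2T}\le1$. By (1), $|P|\le6q\rho^{-2}$ on $\Lambda$.

The polynomial $P/(6q\rho^{-2})$ is therefore bounded by $1$ on $\Lambda$. It has degree at most $3T$ and coefficients at most $2^{3T}$. Since $3T<D$, Definition 1.2 forces $|P(1)|<6q\omega\rho^{-2}$.

This holds for every $v$, and $\tilde Q_t(\mu)$ is positive definite. Hence $\tilde Q_t(\mu)\succeq2\rho^3I$, which proves (4).

**The likelihood stays small.** Now take $\lambda=\mu$ and $K=\rho^{10}d$. We bound the $\Pr_\mu$-probability that $L_{t-1}\le e^K<L_t$.

On $\{L_{t-1}\le e^K\}$, the true law is at most $e^K$ times a hybrid law. In the hybrid, the background and the first $t-1$ labels follow $\Pr_0$. The pair $(g,Z_t)$ is independent of them and follows Lemma 2.1. Under the hybrid:

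- $\mathcal G_t$ fails with probability at most $3e^{-\rho^9d/2}+e^{-cd}$, by (4), Lemma 2.1(2) and Jensen's inequality;
- $|g_{V_t}|^2>\rho^7d$ has probability at most $e^{-c\rho^7d}$, by Lemma 2.1(1).

Both bounds remain below $e^{-\kappa}$ after multiplication by $e^K$. Under the true law, $\big||g|^2-d\big|>\rho^7d$ has probability at most $2e^{-c\kappa}$.

Let $\mathcal H$ be the event that none of these three failures occurs. On $\mathcal H$, Lemma 2.5(1) with $\delta=\rho^7$ gives
$$L_t\le\exp\big(CT\kappa+\tfrac12(1-\rho^3)|g_{V_t}|^2\big).$$
Since $\dim V_t\le2T\kappa$, a Gaussian integral gives
$$\Pr_\mu\{L_t>e^K,\ \mathcal H\}\le e^{-\rho^3K}\,\mathbb E_0\big[L_t^{1+\rho^3};\mathcal H\big]\le e^{-\rho^{13}d+CT\kappa}\rho^{-6T\kappa}\le e^{-\kappa}.$$
Summing over $t$ yields $\Pr_\mu\{L_T>e^K\}\le e^{-c\kappa}$.

**The output.** Under $\Pr_0$, the output subspace $\hat X$ is independent of $g$. Therefore
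$$\Pr_\mu\{|g_{\hat X}|^2>d/\omega^3\}\le e^{-c\kappa}+e^{K}e^{-cd/\omega^3}\le e^{-c'\sqrt d}.$$
With (2), this gives $|u_{\hat X}|\le1/\omega$ with probability $1-e^{-\Omega(\sqrt d)}$. Average over the algorithm's random bits, and then fix a covariance in the class that attains this bound. ∎

### 2.5 Proofs of supporting lemmas

*Proof of Lemma 2.1.* We have $\|Z\|\le4\sqrt d$ except with probability $e^{-cd}$. Given $Z$, the density of $g$ is proportional to $e^{-|g|^2/2+\psi(g)}$, where
$$\psi(g)=\frac{|Zy|^2}{2(1+|y|^2)}-\frac{d_1}2\log(1+|y|^2),\qquad y=\sqrt{\lambda/d}\;g.$$
The Hessian in $y$ has norm $O(\|Z\|^2+d)$ everywhere. So if $\|Z\|\le4\sqrt d$, the Hessian in $g$ has norm $O(\lambda)\le1/2$. The posterior is then even and $\frac12$-strongly log-concave, and Fact A.2 gives part 1.

Let $F$ be the log-density of $Z$ against $\gamma$. It is convex, being the logarithm of a mixture of exponentials of affine functions. Its gradient is
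$$\nabla F=\lambda Z\,\mathbb E\big[gg^\top/(d+\lambda|g|^2)\mid Z\big].$$
When $\|Z\|\le4\sqrt d$, this has Frobenius norm at most $8\lambda\le1$.

Let $\tilde F$ be the supremum of the tangent planes of $F$ at these points. Then $\tilde F$ is $1$-Lipschitz, $\tilde F\le F$, and equality holds when $\|Z\|\le4\sqrt d$. Thus $\frac12\le\mathbb E_\gamma e^{\tilde F}\le1$. Fact A.1 gives $-2\le\mathbb E_\gamma\tilde F\le0$ and $\mathbb E_\gamma e^{2\tilde F}\le e^2$. Part 2 follows by Cauchy–Schwarz.

Jensen's inequality gives $\Pr\{Z\in\mathcal A\}\ge\gamma(\mathcal A)\exp\mathbb E_\gamma[\tilde F\mid\mathcal A]$. With Fact A.1, this is part 3 for $h=0$. Changing the mean multiplies the density of $Z$ by $e^{-|h|^2/2}\,\mathbb E[e^{\langle h,(a,g)\rangle}\mid Z]$. This is at least $e^{-|h|^2/2}$, because the posterior of $(a,g)$ is even. ∎

*Proof of Lemma 2.3.* For a given query, almost all slices of $\mathcal A$ have measure at most $\tau$ exactly when
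$$\mathbb E[1_{\mathcal A}\,\phi(\text{answer})]\le\tau\,\mathbb E\,\phi(\text{answer})$$
for all bounded continuous $\phi\ge0$. This condition is closed in $(X,Y)$, so it suffices to check it on a countable dense set of queries. By Fubini's theorem, almost every slice therefore inherits the bounds for all further queries at once.

Let $\tau_j=e^{\kappa j-2\kappa^2}$, which exceeds $1$ for $j>2\kappa$. Start with one level set of the function. For $j=\lfloor2\kappa\rfloor,\dots,0$, run through a countable dense list of queries of cost $j$. For each query, remove from the current set all slices of measure at least $\tau_j$. Label the removed points by this query and its answer.

During stage $j$, almost all slices of cost $i>j$ have measure at most $\tau_i$. A removed slice thus has measure at least $\tau_j$, while its own slices of cost $i\ge1$ have measure at most $e^{\kappa i}\tau_j$. So it is $\kappa$-dense.

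The points never removed receive the failure symbol. Over all level sets, their measure is at most $2^se^{-2\kappa^2}\le e^{-d}$. ∎

*Proof of Lemma 2.4.* A shift by a multiple of $ag^\top$ affects only the answer to the query $(\operatorname{span}g,0)$. Density therefore gives $f\le w$.

We next bound $\gamma(\mathcal A)\,\mathbb Ee^f=\Pr\{N+\sqrt{\lambda/d}\,ag^\top\in\mathcal A\}$ from below. We reveal one row and one column at a time, for $k=\lceil\log_2(1/\delta)\rceil$ steps. After $j$ steps we maintain a problem of the same form, with no larger $\lambda$, in which:

- both means have squared norm at most $K_j=2^{-j}\delta d$;
- the set $\mathcal A_j$ has measure at least $4^{-j}\gamma(\mathcal A)$;
- its slices of cost $i$ have measure at most $e^{w(2j+i)}\gamma(\mathcal A)$.

Rotate both means onto the first coordinate axes, and write $a=(a_1,a')$ and $g=(g_1,g')$. With probability at least $1/4$, we have $|a_1|,|g_1|\le2\sqrt{K_j}$. Condition on such values.

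The corner entry $z$ has mean $m=\sqrt{\lambda/d}\,a_1g_1$, with $|m|\le K_j/\sqrt d$. The rest of the first column is $y_1=t_1a'+\text{noise}$, and the rest of the first row is $y_2=t_2g'+\text{noise}$, where $t_i^2\le4\lambda K_j/d$. Let $n_i$ be the dimension of $y_i$. The log-likelihood ratio of $(z,y_1,y_2)$ against $\gamma$ is at least
$$-|mz|-\tfrac12m^2-\tfrac12\sum_{i=1}^2\Big(t_i^2\,\big||y_i|^2-n_i\big|+t_i^4|y_i|^2\Big).\tag{5}$$

Under $\gamma(\cdot\mid\mathcal A_j)$, the triple $(z,y_1,y_2)$ has density at most $e^{3w(j+1)}$ against $\gamma$. So with probability at least $3/4$,
$$|z|\le C\delta\sqrt{(j+1)d},\qquad\big||y_i|^2-n_i\big|\le C\delta d\sqrt{j+1}\le d .$$
With probability at least $3/4$, its slice $\mathcal A_{j+1}$ has measure at least $\gamma(\mathcal A_j)/4$. Restrict to the intersection of these events. There, (5) is at least $-C\sqrt{j+1}\,2^{-j}w$.

Given $y_1$, the vector $\sqrt{1+t_1^2}\,a'$ is Gaussian with identity covariance. Its mean has squared norm at most $t_1^2|y_1|^2\le K_j/2$. The same holds independently for $g'$, so the hidden block is again a problem of the stated form.

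Each step thus loses a factor of at most $8\exp(C\sqrt{j+1}\,2^{-j}w)$ in the ratio of probability to Gaussian measure. After $k$ steps we have $K_k\le w$, and Lemma 2.1(3) bounds the remaining ratio below by $e^{-Cw}$. Multiplying these factors gives $\mathbb Ee^f\ge e^{-Cw}$.

Since $f\le w$, the set $\{f\ge-Cw-1\}$ has probability at least $e^{-C'w}$. By Fact A.1, with probability at least $1-e^{-w}$, we have $|a|,|g|\le2\sqrt d$ and $(a,g)$ lies within $C\sqrt w$ of a point $(\bar a,\bar g)$ in that set. The corresponding shifts $\theta,\bar\theta$ then satisfy $\|\theta-\bar\theta\|_F^2\le Cw$.

Consider the query $(\operatorname{span}\{g,\bar g\},0)$. Let $\phi\in[0,1]$ be the measure of the slice divided by $e^{2w}\gamma(\mathcal A)$, and let $\mathbb E_\theta$ denote expectation under the shift $\theta$. Cauchy–Schwarz gives
$$(\mathbb E_{\bar\theta}\,\phi)^2\le e^{\|\theta-\bar\theta\|_F^2}\;\mathbb E_\theta\,\phi .$$
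Equivalently, $f(a,g)\ge2f(\bar a,\bar g)-2w-\|\theta-\bar\theta\|_F^2$. This is at least $-Cw$. ∎

## 3 The filtered power method

With a batch of $O(d)$ samples, the error of a product is a constant fraction of the norm of the input. Almost all of this error lies in the kernel of $A$, where cleaning removes it. For the remaining error we need a stable way to evaluate the filter.

### 3.1 A stable recurrence

Let $F=\Lambda\cup[1-\omega^{-6},1+\omega^{-6}]$. Exponents written $O(1)$ are absolute and do not depend on $R$.

**Lemma 3.1.** *There are $m\le D$ and numbers $|a_k|,|c_k|\le2$ and $0<b_k\le1$ such that the polynomials defined by $p_{-1}=0$, $p_0=1$ and*
$$b_kp_{k+1}=(x-a_k)p_k-b_{k-1}p_{k-1}\tag{6}$$
*have the following properties.*

1. *The sum $f=\sum_{k\le m}c_kp_k$ satisfies $|f|\le3/\omega$ on $\Lambda$ and $\frac12\le f\le2$ on $F\setminus\Lambda$.*
2. *$\sum_{k<m}\log(2/b_k)=O(D)$.*
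3. *On $F$, every $p_l$ is bounded by $\omega^{O(1)}$. So is the change in $p_l$ caused by adding $1$ to the right side of (6) at one index $k$. In particular, $1/b_k\le\omega^{O(1)}$.*

*Proof.* Take $P$ from Definition 1.2, and let $x_0$ maximize $|P|$ on $[1-\omega^{-3},1+\omega^{-3}]$. Put $f_0(x)=P(x+x_0-1)/P(x_0)$. By Fact A.3, $|f_0|\le2/\omega$ on $\Lambda$ and $|f_0-1|\le C/\omega$ on $F\setminus\Lambda$. The coefficients of $f_0$ are at most $C^D$.

Let $\pi$ be the uniform measure on $D+1$ Fekete points of $F$, and let $p_0,\dots,p_D$ be its orthonormal polynomials. Since $F\subset[0,2]$, they satisfy (6) with the stated ranges. They are bounded by $(D+1)^{3/2}$ on $F$. Write $f_0=\sum_kc_kp_k$, so that $|c_k|\le2$.

Expanding $x^j$ by (6) gives $|\langle x^j,p_k\rangle_\pi|\le6^jb_0\cdots b_{k-1}$. Indeed, there are at most $3^j$ paths from index $0$ to index $k$, and each contains all of these factors. Thus $|c_k|\le C^Db_0\cdots b_{k-1}$.

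Let $m\le D$ be the last index at which this product of $b$'s is at least $C_1^{-D}$, for a large constant $C_1$. This gives part 2. Since $D\ge c\log\omega$, dropping the later terms changes $f_0$ by at most $1/\omega$ on $F$. This gives part 1.

The change described in part 3 equals
$$\int\frac{p_l(x)-p_l(y)}{x-y}\,p_k(y)\,d\pi(y),$$
as one checks by substituting into (6). By Fact A.3, these divided differences are at most $\omega^{O(1)}$ on $F\times F$. ∎

### 3.2 Error term analysis

For $z\sim N(0,\Sigma)$, the covariance of $zz^\top y$ is $(y^\top\Sigma y)\Sigma+\Sigma yy^\top\Sigma\preceq8|y|^2I$. Put $\nu=c\varepsilon^2$ and use batches of size $Cd/\nu$. A product or a cleaning applied to $y$ then equals its exact version plus noise of conditional mean zero and covariance at most $(\nu/d)|y|^2I$.

By Lemma 3.1(2), one block uses $O(D)$ batches. It acts as a random linear map $M$.

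**Lemma 3.2.** *There are $\vartheta\in[1/4,2]$ and an absolute constant $C_2$ such that, for every fixed $x$,*
$$\mathbb E\langle u,Mx\rangle=\vartheta\langle u,x\rangle,\qquad\operatorname{Var}\langle u,Mx\rangle\le\frac{\omega^{C_2}}d|x|^2,\qquad\mathbb E|(Mx)_{u^\perp}|^2\le C\nu\langle u,x\rangle^2+\frac C{\omega^2}|x|^2 .$$

*Proof.* Let $|x|=1$ and let $V$ be the range of $A$. Exact cleaning multiplies by $A(2I-A)$, which has norm at most $1$. By Lemma 3.1(3), the $V$-component of each stored vector is a polynomial in $A$ applied to $x$, plus polynomials in $A$ applied to the earlier noise vectors. All these polynomials are bounded on $F$ by some $B=\omega^{O(1)}$.

Let $S=\mathbb E(|y|^2+|y'|^2+|z|^2)$. We prove by induction that $S\le24B^2$ between iterations and $S\le CB^2/b_k^2$ during iteration $k$.

While these bounds hold, the accumulated noise in $V$ has covariance at most $(\omega^{C_2}/d)I$, because the noise vectors are martingale differences. Take $R\ge C_2+2$. The second moment of this noise is then at most $\omega^{-2}$, so the three $V$-components contribute at most $6B^2$ to $S$.

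After a cleaning, the component outside $V$ consists only of the new noise. Cleaning all three vectors therefore takes $S$ to at most $6B^2+S/2$. A recurrence step multiplies $S$ by at most $C/b_k^2$, and the prescribed cleanings restore $S\le24B^2$. This completes the induction.

The mean of the output is $(A(2I-A))^Nf(A)x$ with $N=O(D)$. At the eigenvalue of $u$, the first factor is at least $(1-\omega^{-12})^N\ge1/2$. This gives the first two claims.

Throughout step 3, the part of $z$ in $V\cap u^\perp$ has second moment at most $C/\omega^2$. The part along $u$ has second moment at most $4\langle u,x\rangle^2+\omega^{-2}$. Each cleaning leaves outside $V$ at most $\nu$ times the previous second moment. After $C\log\omega$ cleanings, the third claim follows. ∎

### 3.3 Proof of Theorem 1.4

Let $U$ be the product of $K=\lceil\log d/\log\omega\rceil=O_a(1)$ independent blocks, divided by $\vartheta^K$. This scaling does not affect directions. Put $\phi=\omega^{C_2}/d$.

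Let $\alpha_j$ and $e_j$ be the second moments along $u$ and orthogonal to $u$ after $j$ scaled blocks. Lemma 3.2 gives
$$\alpha_{j+1}\le\alpha_j+C\phi(\alpha_j+e_j),\qquad e_{j+1}\le C\nu\alpha_j+e_j/\omega .$$
The component along $u$ is a martingale, so
$$\mathbb E\,|Ux-\langle u,x\rangle u|^2\le C\nu\langle u,x\rangle^2+O_a(\phi)|x|^2 .\tag{7}$$

Taking $x=u$ shows that $|U^\top u|\ge u^\top Uu\ge1/2$ with probability $0.99$. Now draw $x\sim N(0,I/d)$ independently of $U$. Then $\langle u,Ux\rangle^2\ge c/d$ with probability $0.98$. By (7), $|Ux|^2=O_a(\phi)$ with probability $0.99$.

The normalized vector $Ux/|Ux|$ thus has squared overlap $\Omega_a(\omega^{-C_2})$ with $u$. This is much larger than $\phi$, because $d\ge\omega^{2C_2+1}$. Apply an independent copy of $U$ to this vector. By (7), the result has error at most $\varepsilon/2$ with probability $0.99$. The total number of samples is $O_a(dD/\varepsilon^2)$.

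The algorithm stores $O(1)$ vectors, since each product is accumulated sample by sample. With probability $0.99$, no entry exceeds $\operatorname{poly}(d)$. The moment bounds above also apply to a perturbation inserted at any point, because later samples are independent of it. A rounding error therefore grows by at most $\operatorname{poly}(d)$ in $L^2$, and $O_a(\log d)$ bits per entry suffice. ∎

### 3.4 Proof of Corollary 1.5

The first row is the case $\beta=1$ of the second. Let $\Lambda=[1-\beta,1-\Delta]$, and let $T_k$ be the Chebyshev polynomial rescaled to $\Lambda$. Its coefficients are at most $(C/\beta)^k$, and
$$\tfrac12e^{k\sqrt{\Delta/\beta}}\le T_k(1)\le\min\big\{6^k,\ e^{3k\sqrt{\Delta/\beta}}\big\}.$$
This gives $D=O(\sqrt{\beta/\Delta}\,\log(2/\beta)\log\omega)$.

Conversely, take $P=\sum_k\eta_kT_k$ as in Definition 1.2. It is bounded by $C^D$ on the disc $|x|\le10$, which contains the Bernstein ellipse of $\Lambda$ with parameter $12/\beta$. Hence $|\eta_k|\le2\min\{1,C^D(\beta/12)^k\}$. With $k_0=\lceil D\log C/\log(2/\beta)\rceil$ we obtain
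$$\omega\le|P(1)|\le4+2k_0e^{3k_0\sqrt{\Delta/\beta}}.$$
Since $\beta/\Delta\le\omega^{1/3}$, this forces $k_0=\Omega(\sqrt{\beta/\Delta}\,\log\omega)$, which is the matching bound on $D$.

For the third row, replace $P(x)$ by $(P(x)+P(2-x))/2$. This is a polynomial in $(x-1)^2$, and that variable ranges over $[\Delta^2,1]$ on $\Lambda$. The extremal property of Chebyshev polynomials gives $D=\Omega(\log\omega/\Delta)$. The rescaled Chebyshev polynomial of degree $k$ in this variable has coefficients at most $C^k$, so it attains the bound. ∎

## A Standard inequalities

See [Led01] for the concentration results.

**Fact A.1.** Let $\xi\sim N(0,I_k)$ and let $F$ be $1$-Lipschitz.

- We have $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2/2}$. Consequently $\mathbb E[F\mid\mathcal A]\ge\mathbb EF-\sqrt{2\log(1/\gamma(\mathcal A))}$ and $|\mathbb E[\xi\mid\mathcal A]|^2\le2\log(1/\gamma(\mathcal A))$.
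- If $\gamma(\mathcal A)\ge e^{-x}$, the $C\sqrt{x+y}$-neighborhood of $\mathcal A$ has measure at least $1-e^{-y}$.
- We have $\big||\xi|^2-k\big|\le C(\sqrt{kx}+x)$ except with probability $2e^{-x}$.
- For $k\le d$, the singular values of a standard Gaussian $d\times k$ matrix lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.
- The log-Sobolev inequality $\operatorname{Ent}_\gamma(\varphi^2)\le2\int|\nabla\varphi|^2d\gamma$ holds.

**Fact A.2.** A $\frac12$-strongly log-concave law has covariance at most $2I$. Under it, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/4}$. For a uniform unit vector $e\in\mathbb R^{p+1}$ and a fixed matrix $\Phi$,
$$\Pr\{|\Phi e|>\|\Phi\|_F/\sqrt p+t\|\Phi\|\}\le2e^{-cpt^2}.$$

**Fact A.3.** Let a polynomial of degree at most $D$ be bounded by $M$ on an interval of length $\ell$. By the Chebyshev and Markov inequalities, on the $c\ell/D^2$-neighborhood of the interval it is bounded by $2M$ and its derivative by $CMD^2/\ell$.

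*Fekete points* of an infinite compact set $F\subset\mathbb R$ are $q$ points of $F$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $F$. So a polynomial of degree less than $q$ is bounded on $F$ by $q$ times its largest absolute value at these points.

## B Proof of Proposition 1.6

Let $k=\lfloor d/\omega^R\rfloor\ge\sqrt d$ and $n=\lceil Cd/\varepsilon^2\rceil$. In an eigenbasis of $\Sigma$, the data matrix is $[N_1\Sigma_1^{1/2},N_2]$. Here $\Sigma_1$ is diagonal with the top $k$ eigenvalues, and $N_1,N_2$ are independent standard Gaussians. With high probability,
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{d/n}\le\mu/4 .$$

Let $(v,v')$ be the top unit eigenvector of $\hat\Sigma$, with eigenvalue $\sigma\in[1+\mu/2,2]$. The second block of the eigenvector equation gives $|v'|\le C\sqrt{d/n}$. Taking the Schur complement in $\sigma I-\hat\Sigma\succeq0$ shows that $v$ is a top eigenvector of
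$$\Sigma_1^{1/2}\,\frac{N_1^\top M_\sigma N_1}{n}\,\Sigma_1^{1/2},\qquad M_\sigma=\Big(I-\frac{N_2N_2^\top}{n\sigma}\Big)^{-1}.$$

Condition on $N_2$ with $\|N_2\|^2\le(1+\mu/4)n$. On $[1+\mu/2,2]$, we have $I\preceq M_\sigma\preceq CI$, and $M_\sigma$ is $C$-Lipschitz in $\sigma$. For fixed $\sigma$, Bernstein's inequality and a net of the unit sphere give
$$\big\|N_1^\top M_\sigma N_1/n-(\operatorname{tr}M_\sigma/n)I\big\|\le C\sqrt{k/n}$$
except with probability $2e^{-k}$. A grid of spacing $1/n$ makes this bound uniform in $\sigma$.

Thus $v$ is a top eigenvector of a matrix within $C\sqrt{k/n}$ of $\alpha\Sigma_1$, for some $\alpha\ge1$. The top eigengap of $\Sigma_1$ is at least $\mu\omega^{-1/3}/2$. By Davis–Kahan,
$$\sin\angle(v,u)\le C\omega^{1/3}\sqrt{k/n}\le C\sqrt{d/n}.$$
Together with the bound on $|v'|$, this proves the proposition. ∎
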